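# A Uniform Grid Suffices to Approximate Lorenz-Optimal Solutions in Multiobjective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the computation of fair policies in discounted Multiobjective Markov Decision Processes (MOMDPs). Perny, Weng, Goldsmith and Hanna showed that, for a fixed number $n$ of objectives, the Lorenz-optimal tradeoffs have an $\varepsilon$-covering of polynomial size that can be computed in polynomial time. We give a short, self-contained proof of this theorem. It rounds Lorenz vectors upward on a uniform grid and pays for the rounding with one convex combination. The covering obtained has at most $\lceil n/\varepsilon\rceil^{n-1}$ elements, whatever the MOMDP, and the exponent $n-1$ is optimal.

## 1 INTRODUCTION

When a plan executed under uncertainty affects several agents, or is judged on several criteria, its value is a vector. Multiobjective Markov Decision Processes model this situation. If rewards should be both large and evenly shared, value vectors are naturally compared by Lorenz dominance, which considers for each $k$ the total received by the $k$ worst-served objectives. There may be infinitely many Lorenz-optimal tradeoffs. One therefore looks for an $\varepsilon$-covering: a small set of tradeoffs that matches each of them up to a factor $1+\varepsilon$.

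Perny, Weng, Goldsmith and Hanna [9, Proposition 3] obtained a fully polynomial approximation scheme for this problem. Their proof converts a covering of the Pareto set into a covering of the Lorenz set. The Pareto covering comes from Chatterjee, Majumdar and Henzinger [1], who in turn rely on Papadimitriou and Yannakakis [8]. A second construction in [9] moves the logarithmic grid of [8] to the space of Lorenz vectors and inspects it using linear programming duality.

A logarithmic grid is finite only if the positive values to be covered are bounded away from zero. Randomized policies need not have this property, so some further argument is required. The work closest to ours is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [2, Section 4.2]. They observe that, for convex sets, averaging removes the dependence on the range of values from the bound of [8]. They also prove sharper existence bounds for Pareto coverings of convex sets.

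In this paper we dispense with the logarithmic grid. Averaging in order to bound the range, and then applying [8], involves two approximations whose errors must be combined. We show that the first one is enough: averaging leaves an additive surplus in every component, and this surplus is exactly one step of a *uniform* grid. The proof needs no intermediate Pareto covering, no separate treatment of small values and no dual program. Averaging is thus an idea shared with [2]. Optimizing under equally spaced thresholds is also familiar, from the constraint method of multiobjective programming [3, 6]. Our contribution is to match the mesh to the surplus, which reduces the whole analysis to two lines of inequalities.

Section 2 recalls the model and Section 3 states the theorem. Section 4 proves it, quoting only the polynomial-time solvability of linear programming. Section 5, which the proof does not use, examines how small a covering can be.

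## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDP

A MOMDP consists of finite sets $S$ and $A$ of states and actions, transition probabilities $p(s,a,s')$, rewards $r(s,a)\in\mathbb{R}^n$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$, written as a row vector. A (randomized) *policy* $\pi$ plays action $a$ in state $s$ with probability $\pi(s,a)$. Put
$$P_\pi(s,s')=\sum_a\pi(s,a)\,p(s,a,s'),\qquad r_\pi(s)=\sum_a\pi(s,a)\,r(s,a).$$
The *value vector* of $\pi$ is its expected discounted reward
$$\sum_{t\ge0}\gamma^t\mu P_\pi^t\,r_\pi=\mu(I-\gamma P_\pi)^{-1}r_\pi .$$
Let $Z$ be the set of all value vectors. It has a classical linear description [10]:

$$(\mathcal{P}_0)\quad\begin{cases} z=\sum_{s,a}r(s,a)\,x_{sa}\\[2pt] \sum_a x_{sa}-\gamma\sum_{s',a}p(s',a,s)\,x_{s'a}=\mu_s & \forall s\in S\\[2pt] x_{sa}\ge0 & \forall s\in S,\ \forall a\in A.\end{cases}$$

**Proposition 1** *A vector $z$ belongs to $Z$ if and only if $(x,z)$ satisfies $\mathcal{P}_0$ for some $x$. Normalizing $x$ in each state then gives a policy of value $z$. In particular, $Z$ is convex and compact.*

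*Proof:* The nonnegative vectors $x$ are exactly those of the form $x_{sa}=d_s\pi(s,a)$, with $d\ge0$ and $\pi$ a policy. Here $d_s=\sum_a x_{sa}$, and $\pi(s,\cdot)$ is arbitrary if $d_s=0$. In these terms, the second line of $\mathcal{P}_0$ reads $d(I-\gamma P_\pi)=\mu$. For each $\pi$ it has the unique solution $d=\sum_t\gamma^t\mu P_\pi^t\ge0$, and $z=d\,r_\pi$ is then the value vector of $\pi$. Summing the second line over $s$ gives $\sum_{s,a}x_{sa}=1/(1-\gamma)$, so $Z$ is a linear image of a bounded polyhedron. □

### 2.2 LORENZ DOMINANCE

Inequalities between vectors are understood componentwise.

**Definition 1** *For $z\in\mathbb{R}^n_+$, let $L_k(z)$ be the sum of the $k$ smallest components of $z$, and let $L(z)=(L_1(z),\dots,L_n(z))$. A vector $y$* L-dominates *$z$ if $L(y)\ge L(z)$ and $L(y)\ne L(z)$. An element of $Z$ is* L-optimal *if no element of $Z$ L-dominates it. These elements form the* Lorenz set *$\mathrm{LND}(Z)$.*

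Equivalently,
$$L_k(z)=\min\Big\{\sum_{i\in T}z_i\ :\ T\subseteq\{1,\dots,n\},\ |T|=k\Big\}.\tag{1}$$
Hence $L_k$ is continuous, concave and nonnegative on $\mathbb{R}^n_+$.

As in [9], Lorenz dominance and relative errors concern nonnegative vectors, so we assume $Z\subseteq\mathbb{R}^n_+$. Components may vanish, and individual rewards may be negative.

## 3 APPROXIMATION OF THE LORENZ SET

**Definition 2** *Let $\varepsilon>0$. A vector $y$* covers *$z$ if $(1+\varepsilon)L(y)\ge L(z)$. A set $Y\subseteq Z$ is an* $\varepsilon$-covering *of $\mathrm{LND}(Z)$ if every L-optimal vector is covered by an element of $Y$.*

The following example shows both the difficulty and the way around it.

**Example 1** *Take one state and two actions, with value vectors $(1,1)$ and $(0,K)$, where $K>2$. Playing the first action with probability $t$ gives the Lorenz vector $(t,\,K-(K-2)t)$, so every policy is L-optimal. The values of $L_1$ meet infinitely many cells of a logarithmic grid. On a uniform grid of mesh $1/m$, rounding $t\in(0,1/m)$ down to $0$ loses all of $L_1$. However, rounding it up to $1/m$ loses at most a fraction $1/m$ of $L_2$.*

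Upward rounding works in general, and gives the following form of [9, Proposition 3].

**Theorem 1** *Fix $n>1$. For every MOMDP with $n$ objectives and every $\varepsilon>0$, the Lorenz set has an $\varepsilon$-covering consisting of at most $\lceil n/\varepsilon\rceil^{n-1}$ vectors, all L-optimal. For rational data, these vectors and policies achieving them can be computed in time polynomial in $1/\varepsilon$ and in the binary size of $(S,A,p,r,\gamma,\mu)$.*

Like the polynomial guarantee of [9], the theorem is about randomized policies. The size bound in [9] also depends on the number of states, the rewards and the discount factor.

## 4 DIRECT CONSTRUCTION ON A UNIFORM GRID

### 4.1 GENERAL PROCEDURE

Let $m=\lceil n/\varepsilon\rceil$, and let $M_k$ be the maximum of $L_k$ on $Z$. To each $j\in\{1,\dots,m\}^n$ we associate the program

$$(\mathcal{P}_j)\quad\begin{array}{l}\max\ L_1(y)+\dots+L_n(y)\\[2pt] (m+n)\,L_k(y)\ge j_kM_k,\quad k=1,\dots,n\\[2pt] y\in Z.\end{array}$$

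For each $(j_1,\dots,j_{n-1})$, take the largest $j_n$ for which $\mathcal{P}_j$ is feasible, if there is one, and keep one optimal solution of that program. Let $Y$ be the set of vectors kept, so that $|Y|\le m^{n-1}$.

**Proposition 2** *Every vector of $Z$ is covered by an element of $Y$, and every element of $Y$ is L-optimal.*

*Proof:* Let $z\in Z$. Since $0\le L_k(z)\le M_k$, we can choose $j_k\in\{1,\dots,m\}$ for each $k$ so that
$$(j_k-1)M_k\le mL_k(z)\le j_kM_k .$$
Let $z^k\in Z$ attain $M_k$. By convexity, $Z$ contains
$$u=\frac{mz+z^1+\dots+z^n}{m+n}.$$
Since $L_k$ is concave and nonnegative,
$$(m+n)L_k(u)\ \ge\ mL_k(z)+M_k\ \ge\ j_kM_k\qquad\text{for all }k.$$
Thus $\mathcal{P}_j$ is feasible. Raising $j_n$ only tightens the constraints, so some $y\in Y$ satisfies those of $\mathcal{P}_j$:
$$(m+n)L_k(y)\ \ge\ j_kM_k\ \ge\ mL_k(z)\qquad\text{for all }k.$$
As $(m+n)/m\le1+\varepsilon$, the vector $y$ covers $z$.

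Finally, a vector of $Z$ that L-dominated an element of $Y$ would be feasible for the same program, with a larger objective value. This is impossible. □

### 4.2 LINEAR PROGRAMMING FORMULATION

We use Khachiyan's theorem [5]: given a rational linear program with a bounded feasible set, one can find an optimal solution, or establish infeasibility, in time polynomial in the binary size of the program.

**Proposition 3** *For fixed $n$, the set $Y$ and a policy for each of its elements can be computed in time polynomial in $1/\varepsilon$ and the binary size of the MOMDP.*

*Proof:* Add to $\mathcal{P}_0$ nonnegative variables $\ell_1,\dots,\ell_n$ and the constraints
$$\ell_{|T|}\le\sum_{i\in T}z_i\qquad\text{for all nonempty }T\subseteq\{1,\dots,n\}.$$
Their number, $2^n-1$, is a constant. By (1) and Proposition 1, the resulting polytope $Q$ describes the pairs $(z,\ell)$ with $z\in Z$ and $0\le\ell\le L(z)$.

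Hence $M_k$ is the maximum of $\ell_k$ on $Q$. It is computed in polynomial time, and so has polynomial binary size. Likewise, $\mathcal{P}_j$ amounts to maximizing $\sum_k\ell_k$ on $Q$ subject to $(m+n)\ell_k\ge j_kM_k$ for all $k$, because $\ell=L(z)$ is the best choice for each $z$. Altogether we solve $n+m^n$ linear programs of polynomial size. The variables $x$ give the policies, by Proposition 1. □

Propositions 2 and 3 prove Theorem 1. With $z_k$ in place of $L_k(z)$, the same proof gives the approximation scheme of [1] for the Pareto set.

## 5 SIZE OF $\varepsilon$-COVERINGS

The exponent in Theorem 1 cannot be lowered, even with a single state.

**Example 2** *Let $K=(1+\varepsilon)n^2/\varepsilon$. Take one state and $n$ actions, where action $i$ pays $(1-\gamma)K^i$ to objectives $i,\dots,n$ and nothing to the others. A policy is a point $\lambda$ of the probability simplex $\Delta$. Its value vector $z(\lambda)$ has the nondecreasing components $z_k(\lambda)=\sum_{i\le k}K^i\lambda_i$, so*
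$$K^k\lambda_k\le L_k(z(\lambda))\le K^k(\lambda_k+n/K).$$
*If $z(\nu)$ covers $z(\lambda)$, then $\lambda\le b$, where $b_k=(1+\varepsilon)(\nu_k+n/K)$. Since $\sum_kb_k=1+2\varepsilon$, the point $\lambda$ lies in $b-2\varepsilon\Delta$, whose volume is $(2\varepsilon)^{n-1}$ times that of $\Delta$.*

*Moreover, an $\varepsilon$-covering of $\mathrm{LND}(Z)$ covers every $z\in Z$, because a maximizer of $\sum_kL_k$ on $\{y\in Z:L(y)\ge L(z)\}$ is L-optimal. It therefore has at least $(2\varepsilon)^{-(n-1)}$ elements.*

For Pareto coverings of convex sets, Compton et al. [2] show that the base of the exponential can be made independent of $n$. A uniform grid achieves this too. It suffices to mix with a maximizer of the Nash product [7] and to use the proportional fairness inequality [4], which we rederive below.

**Proposition 4** *The Lorenz set has an $\varepsilon$-covering of size at most*
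$$\binom{\lfloor n/\varepsilon\rfloor+n-1}{n-1}\le\big(e(1+2/\varepsilon)\big)^{n-1}.$$

*Proof:* Let $D=\{k:M_k>0\}$, and let $c\in Z$ maximize $\prod_{k\in D}L_k$. This product is positive at the average of the $z^k$, hence at $c$. Given $z\in Z$, put $\rho_k=L_k(z)/L_k(c)$ for $k\in D$, and $\rho_k=0$ otherwise. Comparing $c$ with $(1-t)c+tz$ and using concavity gives $\prod_{k\in D}(1-t+t\rho_k)\le1$ for $t\in[0,1]$. Differentiating at $t=0$ yields $\sum_k\rho_k\le n$.

The integers $j_k=\lfloor\rho_k/\varepsilon\rfloor$ thus sum to at most $\lfloor n/\varepsilon\rfloor$, and $u=(z+\varepsilon c)/(1+\varepsilon)\in Z$ satisfies
$$(1+\varepsilon)L_k(u)\ \ge\ L_k(z)+\varepsilon L_k(c)\ \ge\ (j_k+1)\,\varepsilon L_k(c)\ \ge\ L_k(z).$$
So the procedure of Section 4.1 still covers $Z$ when run with the constraints $(1+\varepsilon)L_k(y)\ge(j_k+1)\varepsilon L_k(c)$, over the nonnegative integer vectors $j$ of sum at most $\lfloor n/\varepsilon\rfloor$. The binomial coefficient counts the possible $(j_1,\dots,j_{n-1})$. The last bound follows from $\binom{a}{b}\le(ea/b)^b$ and $n\le2(n-1)$. □

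Proposition 4 asserts existence only, since $c$ is not given by a linear program.

## 6 CONCLUSION

We have shown that equally spaced thresholds on the Lorenz components give a fully polynomial approximation scheme for the Lorenz set of a MOMDP. The number of policies returned depends only on $n$ and $\varepsilon$, and for fixed $n$ it is of the optimal order in the worst case.

The covering argument applies to any continuous, nonnegative, concave criteria on a compact convex set. It does use convexity, and so does not extend to deterministic policies, which [9] handles by mixed-integer programming without a polynomial time bound. Nor does it seek the smallest covering of a given instance, a separate problem that [9] studies for two objectives.
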